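\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage{hyperref}

\title{The size of Pareto frontiers in multi-criteria pairwise comparisons on finite scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Call}{\mathrm{Call}}

\begin{document}

\maketitle

\begin{abstract}
We study the rating of $n$ alternatives from complete pairwise comparison matrices under a fixed number $m\geq2$ of criteria, where the $m$ log-Chebyshev approximation errors are minimized simultaneously. In logarithmic coordinates the Pareto frontier is polyhedral, and we ask how many facets it can have when the judgments come from a finite scale. For a geometric scale with $2L+1$ values, we prove that the largest number is $n^{m-1}\min\{n,L^{(m-1)/(m+1)}\}$ up to a factor $n^{o(1)}$, uniformly in $L$. The upper bound holds up to a constant factor and counts faces of all dimensions. Thus every fixed geometric scale has exponent $m-1$, and three values suffice to attain it. For Saaty's scale from $1/9$ to $9$, we construct frontiers with at least $n^{m-1+(m-1)/(3m+1)-o(1)}$ facets. This separates it from all fixed geometric scales, although its exact exponent remains open. The proofs combine the geometry of numbers with a recursive network that represents products of matrices without storing the factors.
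\end{abstract}

\section{Introduction}

Tropical optimization often describes all solutions of a problem by a closed formula. One of its applications is the rating of alternatives from pairwise comparisons. The consistent matrix nearest to a comparison matrix, in the log-Chebyshev sense, is determined by a tropical subeigenvector \cite{Elsner}. This gives an alternative to the principal eigenvector method of the Analytic Hierarchy Process \cite{Saaty}.

With several criteria, there is one approximation error for each criterion. Gursoy, Mason and Sergeev \cite{Gursoy} studied the resulting multi-objective problem and proved that Pareto-optimal solutions exist. Krivulin \cite{Krivulin} found the whole Pareto frontier for two criteria and later added constraints \cite{KrivulinConstrained}. For any number of criteria, he obtained max-ordering and lexicographic solutions \cite{KrivulinMulti}.

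For $n$ alternatives, the formula in \cite{Krivulin} expresses one error as the maximum of $n(n-1)/2$ monomials in the other. In the numerical example given there, all but two monomials turn out to be redundant. The monomials that cannot be dropped are the different rates at which one error is traded for the other, and their number is the true size of the frontier. With $m$ criteria they correspond to the facets of a polyhedron.

In practice, a judgment is not an arbitrary real number. It is picked from a short list, such as Saaty's scale $1/9,\ldots,1/2,1,2,\ldots,9$ \cite{Saaty} or a geometric scale $\sigma^{-L},\ldots,\sigma^{L}$ of the kind advocated by Lootsma \cite{Lootsma}. We are not aware of earlier results on how the scale affects the size of the frontier.

In this paper we settle the question for geometric scales, up to a factor $n^{o(1)}$. For fixed $m\geq2$, the largest number of facets is
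\[
n^{m-1+o(1)}\min\bigl\{n,\,L^{(m-1)/(m+1)}\bigr\},
\]
uniformly in $L$ (Theorem~\ref{T-geom}). For two criteria and a fixed geometric scale, all but $O(n)$ monomials of the formula can therefore always be dropped. On the other hand, $n^{1-o(1)}$ of them may be needed even if the only judgments are ``better'', ``equal'' and ``worse''. Saaty's scale behaves differently: it admits bi-criteria frontiers with at least $n^{8/7-o(1)}$ segments, and its exponent exceeds $m-1$ for every $m\geq2$ (Theorem~\ref{T-rank}). As a by-product, we find the exponent for the number of vertices of rotation polytopes of digraphs with labels in $\{-1,0,1\}^{m}$.

The upper bound belongs to the circle of ideas around Andrews' theorem on lattice polytopes \cite{Andrews}. Estimates of the same order for rational points on convex surfaces are due to Petrov \cite{Petrov}. We prove the version we need by the facet induction of Konyagin and Sevastyanov \cite{KS}, together with a bootstrap through duality like the one Huang \cite{Huang} used for smooth hypersurfaces.

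The main difficulty is the lower bound. Almost extremally many lattice points in convex position must be realized by the cycles of one graph with only $n$ nodes. We find the points in thin caps of a quadric, in the spirit of B\'ar\'any and Larman \cite{BL}, and write them as products of matrices. The products are generated by a network in which earlier choices are made again instead of being remembered. Enforcing repeated choices by optimality is the idea behind the lower bounds for parametric shortest paths \cite{Carstensen,MS,GR}, which use superpolynomially large weights. The use of registers that already hold other data comes from Ben-Or and Cleve \cite{BC} and from catalytic computation \cite{Catalytic}.

Section~\ref{S-problem} formulates the problem. Section~\ref{S-prelim} contains preliminary results on cycles and lattices, and Section~\ref{S-constr} constructs the networks and turns them into comparison matrices. The main theorem is proved and illustrated in Section~\ref{S-geom}. Section~\ref{S-saaty} applies the construction to Saaty's scale.

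\section{Multi-criteria decision problems and judgment scales}
\label{S-problem}

\subsection{Log-Chebyshev approximation under several criteria}

Let $\bm A_l=(a^{(l)}_{ij})$, $l=1,\ldots,m$, be positive $n\times n$ matrices with $a^{(l)}_{ij}a^{(l)}_{ji}=1$. We take logarithms to some base greater than one and put $c^{(l)}_{ij}=\log a^{(l)}_{ij}$, so that the matrices $(c^{(l)}_{ij})$ are skew-symmetric. If $\bm x\in\R^n$ is the vector of logarithms of the ratings, the problem of \cite{Gursoy,Krivulin} is to
\begin{equation}
\text{minimize}\quad
\Bigl(\max_{i,j}\bigl(c^{(1)}_{ij}+x_j-x_i\bigr),\ \ldots,\ \max_{i,j}\bigl(c^{(m)}_{ij}+x_j-x_i\bigr)\Bigr).
\label{P}
\end{equation}

Let $\mathcal U$ be the set of all $\bm y\in\R^m$ that are entrywise at least some value of this vector objective. It is a polyhedron, and the Pareto frontier is the set of its minimal points. By a \emph{facet of the frontier} we mean a facet of $\mathcal U$ that consists of minimal points. A change of the base of logarithms only dilates $\mathcal U$.

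\subsection{Scales}

A \emph{scale} is a finite set of positive numbers that contains $1$ and is closed under inversion. Its \emph{rank} is the dimension of the rational vector space spanned by the logarithms of its elements. The \emph{geometric scale} with ratio $\sigma>1$ and integer $L\geq1$ is
\[
\mathcal G_L=\{\sigma^{i}:\ i\in\Z,\ |i|\leq L\}.
\]
It has rank one, and the value of $\sigma$ plays no role below. Saaty's scale has rank four, corresponding to the primes $2,3,5,7$.

We denote by $F_m(n,\mathcal S)$ the largest number of facets of the frontier of \eqref{P} when all entries of the $m$ matrices $\bm A_l$ belong to the scale $\mathcal S$.

Throughout, $m\geq2$ is fixed. The letter $C$ denotes a positive constant that may change from line to line, and $f\ll g$ means $f\leq Cg$. Unless stated otherwise, constants depend only on $m$.

\section{Definitions and preliminary results}
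\label{S-prelim}

\subsection{Cycles and facets}

Form a digraph on the alternatives that has, for all $i,j,l$, an arc from $i$ to $j$ with criterion $l$ and weight $c^{(l)}_{ij}$. A \emph{cycle} is a closed walk without repeated nodes, taken up to the choice of its starting point. For a cycle, let $\bm k\in\Z^m$ count its arcs of each criterion, and let $w$ be its total weight. Its length $|\bm k|_1=k_1+\cdots+k_m$ is at most $n$.

At a point $\bm y\in\R^m$, the \emph{cost} of an arc is $y_l-c^{(l)}_{ij}$. A cycle therefore costs $\bm k\cdot\bm y-w$.

\begin{lemma}
\label{L-cycles}
A point $\bm y$ lies in $\mathcal U$ if and only if no cycle has negative cost. Suppose that at $\bm y$ one cycle costs zero, this cycle uses every criterion, and all other cycles have positive cost. Then $\bm y$ lies in the relative interior of a facet of the frontier. Different cycles of this kind give different facets.
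\end{lemma}

\begin{proof}
The first assertion is the solvability condition for the inequalities $x_i-x_j\geq c^{(l)}_{ij}-y_l$. In tropical form it is the trace condition in \cite[Theorem~2]{Krivulin}.

Under the further assumptions, $\mathcal U$ coincides near $\bm y$ with a half-space whose inner normal $\bm k$ is positive. The corresponding facet minimizes a positive linear form over $\mathcal U$, so it consists of minimal points. The last assertion holds because the same inequalities are tight at all relative interior points of a facet.
\end{proof}

\subsection{Cones generated by short lattice vectors}

We write $|\cdot|$ for the Euclidean norm. Standard facts on lattices and their duals can be found in \cite{Cassels}.

\begin{lemma}
\label{L-cone}
Let $d\geq2$, and let $\Lambda\subset\R^d$ be a lattice of determinant $1/V$. A pointed $d$-dimensional cone $\mathcal C$ generated by vectors of $\Lambda$ of length at most $1$ has $O(V^{(d-2)/d})$ faces, where the constant depends only on $d$.
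\end{lemma}

\begin{proof}
Hadamard's inequality gives $V\geq1$. We use induction on $d$, the case $d=2$ being trivial. Let $d\geq3$, put $\gamma=(d-3)/(d-1)$, and write $\psi$ for the number of faces.

Fix $V_0\geq1$. Let $A\geq1$ be the supremum of $\psi(\mathcal C)/V^{(d-2)/d}$ over all instances in dimension $d$ with $V\leq V_0$. In any instance, $\Lambda$ has covering radius at most $d/2$, so the unit ball contains $O(V)$ lattice points. Hence $A$ is finite. We bound it independently of $V_0$.

For a facet $F$, let $\bm u_F$ be its primitive inner normal in the dual lattice $\Lambda^{*}$. Its product with some generator is a positive integer, so $|\bm u_F|\geq1$. The lattice $\Lambda\cap\bm u_F^{\perp}$ has determinant $|\bm u_F|/V$.

Choose $d-1$ generators in $F$ that span a parallelepiped of the largest volume $\sigma_F$. They generate a sublattice of $\Lambda\cap\bm u_F^{\perp}$ of index $I_F=\sigma_FV/|\bm u_F|\geq1$. By Cramer's rule, every generator in $F$ has coordinates in $[-1,1]$ with respect to them. After a linear change of variables, the induction hypothesis gives $\psi(F)\ll I_F^{\gamma}$.

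The chosen vectors span, with the origin, a simplex of volume $\sigma_F/(d-1)!$. These simplices do not overlap, and they lie on the boundary of a convex subset of the unit ball. Thus $\sum_F\sigma_F\ll1$, that is,
\begin{equation}
\sum_F I_F|\bm u_F|\ll V.
\label{E-area}
\end{equation}

Let $0<\delta<1$ and $U_0=\delta V^{2/d}$. Since $I_F^\gamma\leq I_F$, the facets with $|\bm u_F|>U_0$ contribute $O(\delta^{-1}V^{(d-2)/d})$ to $\sum_F\psi(F)$. Divide the other facets into classes $U/2<|\bm u_F|\leq U$, where $U=2^{-i}U_0\geq1$ and $i\geq0$. By \eqref{E-area} and H\"older's inequality, a class of $M\geq1$ facets contributes
\begin{equation}
O\bigl(M^{1-\gamma}(V/U)^{\gamma}\bigr).
\label{E-class}
\end{equation}
Its normals lie on different extreme rays of the dual cone $\mathcal C^{*}$, so they generate a pointed cone with $M$ extreme rays. Let $W$ be their linear span and $j=\dim W$.

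Suppose first that $j=d$. Since $U^d/V\leq V$, the definition of $A$ applies to the lattice $U^{-1}\Lambda^{*}$ and gives $M\leq A(U^d/V)^{(d-2)/d}$. Then \eqref{E-class} is $O(AUV^{(d-4)/d})$. All such classes together contribute $O(A\delta V^{(d-2)/d})$.

Now suppose that $2\leq j<d$, and let $\Delta$ be the determinant of $\Lambda^{*}\cap W$. By induction, $M\ll(U^j/\Delta)^{(j-2)/j}$. The orthogonal projection of $\Lambda$ to $W$ is a lattice of determinant $1/\Delta$. The projection of $\mathcal C$ has the dual cone $\mathcal C^{*}\cap W$, so it is pointed and has at least $M$ facets. A second use of induction gives $M\ll\Delta^{(j-2)/j}$. Taking the geometric mean of the two bounds, we obtain
\[
M\ll U^{(j-2)/2}\leq U^{(d-3)/2}.
\]
The final bound also holds for $j=1$, where $M=1$. For $j<d$, therefore, \eqref{E-class} is $O(V^{\gamma})$. There are $O(\log 2V)$ classes, and $V^{\gamma}\log2V\ll V^{(d-2)/d}$.

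Since $\psi(\mathcal C)\leq1+\sum_F\psi(F)$, we have $A\leq C(\delta A+\delta^{-1})$, where $C\geq1$ depends only on $d$. The choice $\delta=1/(2C)$ completes the proof.
\end{proof}

\subsection{Two families of matrices}

From now on $d=m+1$, and coordinates in $\R^d$ are numbered $0,\ldots,m$. All matrix operations are the ordinary ones. With the unit vectors $\bm e_a$, define the \emph{letters}
\[
\bm f_0=\bm e_0,\qquad \bm f_a=\bm e_0+\bm e_a,\quad a=1,\ldots,m.
\]
They form a basis of $\Z^d$. Let $\mathcal K$ be the cone of row vectors $\bm u$ with $u_m>0$ and $|u_i|\leq u_m/4$ for $i<m$. Note that $|\bm u\bm f_a|\leq2u_m$ on $\mathcal K$. For a positive integer $t$, put
\[
\lambda=t^{m-1},\qquad \Omega=t^{m+1}.
\]

\begin{lemma}
\label{L-families}
There is a positive integer $C_0$ such that, for all large $t$, there exist families $\mathcal T_1$ and $\mathcal T_2$ of invertible $d\times d$ matrices with
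\[
\lambda^{m-1}\ll|\mathcal T_1|\leq\lambda^{m-1},\qquad \lambda^{m}\ll|\mathcal T_2|\leq\lambda^{m}
\]
and with the following properties.
\begin{enumerate}[(i)]
\item The matrices in $\mathcal T_1$ are integer. For $\bm T\in\mathcal T_2$, the last row has entries in $\Omega^{-1}\Z$, the other rows are integer, and $\bm T\bm e_m=\tau\bm e_m$ with a common $\tau\in(0,1/2]$.
\item For $\bm T$ in either family, the entrywise integer part $\lfloor\bm T\bm f_a\rfloor$ has coordinates in $[\lambda/C_0,C_0\lambda]$ with respect to the basis of letters.
\item Let $\bm u\in\mathcal K$ and $\bm u'=\bm u\bm T^{-1}$. Then $\bm u'\in\mathcal K$, $u'_m\geq\lambda u_m/C_0$, and
\[
\bm u'(\bm T'-\bm T)\bm f_a\geq u_m
\]
for every $a$ and every $\bm T'\neq\bm T$ of the same family. If $\bm T\in\mathcal T_1$, then also $u'_m\leq C_0\lambda u_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, write vectors as $(\alpha,\bm\beta,\gamma)\in\R\times\R^{m-1}\times\R$. For $\bm\xi\in\R^{m-1}$ and $\rho>0$, define linear maps by
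\begin{align*}
\bm N(\bm\xi)(\alpha,\bm\beta,\gamma)&=(\alpha,\ \bm\beta+\alpha\bm\xi,\ \gamma+2\bm\xi\cdot\bm\beta+\alpha|\bm\xi|^2),\\
\bm D(\alpha,\bm\beta,\gamma)&=(\alpha,\ \rho\bm\beta,\ \rho^2\gamma).
\end{align*}
The map $\bm N(\bm\xi)$ preserves the form $\alpha\gamma-|\bm\beta|^2$. Moreover,
\[
\bm N(\bm\xi)\bm N(\bm\xi')=\bm N(\bm\xi+\bm\xi'),\qquad \bm D^{-1}\bm N(\bm\xi)\bm D=\bm N(\bm\xi/\rho).
\]

We take $\rho=1/\lambda$ for the first family and $\rho=t^{-m}$ for the second. All matrices will have the form
\begin{equation}
\bm T=\kappa\lambda\,\bm N(\bm\xi)\bm D\bm P,\qquad
\bm\xi\in\Xi=\Bigl[\frac1{20m},\frac1{10m}\Bigr]^{m-1}.
\label{E-T}
\end{equation}
Here $\kappa$ is a large integer constant, and $\bm P$ depends on $\bm\xi$ and differs from the identity by $O(1/\kappa)$.

\emph{The first family.} The lattice $\Gamma=(\lambda\bm N(\bm\xi)\bm D)^{-1}\Z^d$ has determinant one. It consists of the vectors
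\[
\bigl(\alpha/\lambda,\ \bm\beta-\alpha\bm\xi,\ \lambda(\gamma-2\bm\xi\cdot\bm\beta+\alpha|\bm\xi|^2)\bigr),\qquad(\alpha,\bm\beta,\gamma)\in\Z^d.
\]
Call $\bm\xi\in\Xi$ \emph{bad} if $\Gamma$ has a nonzero vector of length at most $\varepsilon$, where $\varepsilon<1/2$. We may take this vector primitive. It satisfies $|\alpha\gamma-|\bm\beta|^2|\leq\varepsilon^2$, so $\alpha\gamma=|\bm\beta|^2$. The case $\alpha=0$ would force $\bm\beta=\bm0$ and $\gamma=0$. After a change of sign, we therefore have
\[
0<\alpha\leq\varepsilon\lambda,\qquad|\bm\xi-\bm\beta/\alpha|^2\leq\varepsilon/(\lambda\alpha),\qquad|\bm\beta|\leq2\alpha.
\]

For $A\geq1$, consider all primitive integer vectors with $\alpha\gamma=|\bm\beta|^2$, $0<\alpha\leq A$ and $|\bm\beta|\leq2\alpha$. They span $\R^d$ and have length $O(A)$. Each spans an extreme ray of the pointed cone they generate, because the points $(\bm\beta/\alpha,\gamma/\alpha)$ lie on a paraboloid. By Lemma~\ref{L-cone}, there are $O(A^{m-1})$ of them. Summing over dyadic ranges of $\alpha$, we see that the bad set has measure
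\[
\ll\sum_{A=2^i\leq2\varepsilon\lambda}A^{m-1}\Bigl(\frac{\varepsilon}{\lambda A}\Bigr)^{(m-1)/2}\ll\varepsilon^{m-1}.
\]

Fix $\varepsilon$ so small that at most half of $\Xi$ is bad. For the other, \emph{good}, points, Minkowski's second theorem bounds all successive minima of $\Gamma$, and hence its covering radius, by a constant. Choose the columns of $\bm P$ in $\kappa^{-1}\Gamma$, within $O(1/\kappa)$ of the unit vectors. Then $\bm T$ is an integer matrix.

\emph{The second family.} Now let $\Gamma$ be the preimage of $\Z^m$ under the leading $m\times m$ block of $\lambda\bm N(\bm\xi)\bm D$. It has determinant one and consists of the vectors $(\alpha/\lambda,\ t(\bm\beta-\alpha\bm\xi))$ with integer $\alpha,\bm\beta$. A nonzero vector of length at most $\varepsilon$ gives
\[
1\leq|\alpha|\leq\varepsilon\lambda,\qquad|\bm\xi-\bm\beta/\alpha|\leq\varepsilon/(t|\alpha|).
\]
Each $\alpha$ excludes a set of measure $O((\varepsilon/t)^{m-1})$, so the bad set has measure $O(\varepsilon^m)$. As before, for a set of good points of at least half the measure of $\Xi$, we can choose the leading block of $\bm P$ so that the leading block of $\bm T$ is integer.

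Take $\bm e_m$ as the last column of $\bm P$. Then $\bm T\bm e_m=\tau\bm e_m$ with $\tau=\kappa\lambda\rho^2=\kappa/\Omega$. The remaining entries of the last row of $\bm P$ affect only the last row of $\bm T$, with coefficient $\tau$. Values in $[0,1/\kappa]$ suffice to put that row in $\Omega^{-1}\Z^d$. This proves (i).

\emph{The remaining properties.} In each case, let $\bm\xi$ range over a maximal $C_1\rho$-separated set of good points, where $C_1$ is a large constant. Such a set has $\gg\rho^{1-m}$ elements. This gives the stated cardinalities after surplus elements are discarded.

Normalize $\bm u\in\mathcal K$ by $u_m=1$, and put $\tilde{\bm u}=\bm u\bm P^{-1}$. For large $\kappa$, the vectors $\tilde{\bm u}$ and $\bm P\bm f_a$ are bounded, and both $\tilde u_m$ and $(\bm P\bm f_a)_0$ lie in $[1/2,2]$. From \eqref{E-T},
\begin{align*}
\bm T\bm f_a&=\kappa\lambda\bigl((\bm P\bm f_a)_0\,(1,\bm\xi,|\bm\xi|^2)+O(\rho)\bigr),\\
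\bm u'&=u'_m\bigl((|\bm\xi|^2,-2\bm\xi,1)+O(\rho)\bigr),\qquad u'_m=\tilde u_m/(\kappa\lambda\rho^2).
\end{align*}
On $\Xi$, the coordinates of $(1,\bm\xi,|\bm\xi|^2)$ in the basis of letters lie between positive constants. This gives (ii). Since $\rho\leq1/\lambda$, with equality for $\mathcal T_1$, we also obtain all of (iii) except the displayed inequality.

Finally, let $\bm T'$ correspond to $\bm\xi'$ and $\bm P'$, and put $\bm\zeta=(\bm\xi'-\bm\xi)/\rho$. Then
\[
\bm u'\bm T'\bm f_a=\tilde{\bm u}\bm N(\bm\zeta)\bm P'\bm f_a\geq|\bm\zeta|^2/4-O(1+|\bm\zeta|).
\]
As $|\bm\zeta|\geq C_1$, this is at least $3$ when $C_1$ is large. On the other hand, $\bm u'\bm T\bm f_a=\bm u\bm f_a\leq2$.
\end{proof}

\section{Construction of comparison matrices}
\label{S-constr}

Our aim is a small digraph whose cycles represent the vectors $\bm X_1\cdots\bm X_p\bm f_0$, with factors from the above families. A matrix can be viewed as a rule that replaces one letter by about $\lambda$ letters, so a product corresponds to a word of length about $\lambda^p$. Storing the $p$ factors while the word is written would take far too many nodes. The network below stores only sums of their columns.

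\subsection{A recursive network}
\label{S-network}

Let $p\geq1$ and $0\leq h\leq p$ be integers, and let $t\geq Cp$ with $C$ large. Levels $1,\ldots,h$ use the family $\mathcal T_2$, and levels $h+1,\ldots,p$ use $\mathcal T_1$. Write
\[
\bm T\bm f_a=\sum_{c=0}^{m}n_c(\bm T,a)\bm f_c+\varphi(\bm T,a)\bm e_m,
\]
where the sum is $\lfloor\bm T\bm f_a\rfloor$. Thus $\varphi\in[0,1)\cap\Omega^{-1}\Z$, and $\varphi=0$ on $\mathcal T_1$.

Put $H=\lfloor\lambda/(4C_0)\rfloor\geq2p$ and $J=C_0\lambda$. Divide $[0,J]$ into $O(p)$ intervals of length at most $H/(2p)$. In each family, keep a largest class of matrices on which each of the $d^2$ numbers $n_c(\bm T,a)$ stays in one interval. Fix a matrix $\bm T_0$ of this class and let $\bm b_a=\lfloor\bm n(\bm T_0,a)/2\rfloor$. On the reduced family,
\[
\bm n(\bm T,a)=2\bm b_a+\bm\Delta(\bm T,a),\qquad\|\bm\Delta(\bm T,a)\|_\infty\leq H/p.
\]
By Lemma~\ref{L-families}(ii),
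\begin{equation}
H\leq(\bm b_a\pm\bm s)_c\leq J\qquad\text{whenever }\|\bm s\|_\infty\leq H.
\label{E-range}
\end{equation}

A \emph{selection} $X=(\bm X_1,\ldots,\bm X_p)$ consists of one matrix from the reduced family of each level. The number of selections is at least
\begin{equation}
(Cp)^{-Cp}\,\lambda^{(m-1)p+h}.
\label{E-count}
\end{equation}

We now define a nondeterministic procedure $\Call(j,a)$. It works with three registers, each holding a vector in $\Z^d\cap[-H,H]^d$. The procedure $\Call(0,a)$ outputs the letter $\bm f_a$.

For $j\geq1$, the procedure uses the reduced family of level $j$ and register number $j\bmod3$, whose current content we denote by $\bm s$. A \emph{scan with sign $\pm$} goes through the pairs $(c,i)$ with $0\leq c\leq m$ and $1\leq i\leq J$ in lexicographic order. For each pair it tests whether $i\leq(\bm b_a\pm\bm s)_c$, and if so it executes $\Call(j-1,c)$. The steps of $\Call(j,a)$ are as follows.
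\begin{enumerate}
\item Perform a scan with sign $-$.
\item Choose a matrix $\bm T$, add $\bm\Delta(\bm T,a)$ to $\bm s$, and output $(2\tau)^{j-1}\varphi(\bm T,a)\bm e_m$.
\item Perform two scans with sign $+$.
\item Choose a matrix $\bm T'$, subtract $\bm\Delta(\bm T',a)$ from $\bm s$, and output $(2\tau)^{j-1}\varphi(\bm T',a)\bm e_m$.
\item Perform a scan with sign $-$.
\end{enumerate}
Choices that would take a register out of its range are forbidden.

Expand $\Call(p,a)$ into a list of instructions without loops or calls, in which a failed test jumps forward. The list has at most $(C\lambda)^p$ positions. A node of the acyclic network $\mathcal N_a(p,h)$ is a position together with the contents of the registers. An arc is one execution of an instruction, with a separate arc for each allowed choice. It is labelled by its output, or by $\bm0$ if there is none.

The source and the sink are the start and the end of the list, with zero registers. A path from the source to the sink is a \emph{run}, and we delete everything that lies on no run. There are at most $\lambda^{3d}$ states of the registers, and out-degrees are at most $\lambda^m$. Hence the network has at most $(C\lambda)^{p+C}$ nodes and arcs.

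The \emph{$X$-run} chooses $\bm X_j$ at every call of level $j$. It exists because each register then holds, at any moment, a sum of at most $p$ vectors $\bm\Delta$, and returns to zero at the end. By \eqref{E-range}, calls of every level occur, so different selections give different runs.

\begin{lemma}
\label{L-network}
Let $X$ be a selection, let $\bar{\bm u}\in\mathcal K$, and put $\bm u=\bar{\bm u}(2^p\bm X_1\cdots\bm X_p)^{-1}$. Then $\bm u\in\mathcal K$, and if $h=0$, then $u_m\leq(C_0\lambda)^p\bar u_m$. When an arc of $\mathcal N_a(p,h)$ with label $\bm v$ is given the cost $\bm u\bm v$, the following statements hold.
\begin{enumerate}
\item The $X$-run costs $\bar{\bm u}\bm f_a$, and every other run costs more.
\item Every path costs at least $-C\lambda u_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\bm u^{(j)}=2^j\bm u\bm X_1\cdots\bm X_j$, so that $\bm u^{(0)}=\bm u$ and $\bm u^{(p)}=\bar{\bm u}$. Let $\mu_j$ be the last entry of $\bm u^{(j)}$. Applying Lemma~\ref{L-families}(iii) for $j=p,\ldots,1$, we obtain $\bm u^{(j)}\in\mathcal K$ for all $j$, the stated bound on $u_m$, and
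\begin{equation}
\mu_j\leq\frac{2C_0}{\lambda}\mu_{j-1},\qquad
\bm u^{(j-1)}(\bm T-\bm X_j)\bm f_c\geq\frac{\mu_j}{2}\quad\text{for }\bm T\neq\bm X_j.
\label{E-gap}
\end{equation}
For $j\leq h$ we have $\mu_{j-1}=(2\tau)^{j-1}\mu_0$, and for $j>h$ we have $\varphi=0$. In both cases the output of a choice at level $j$ costs $\varphi\mu_{j-1}\geq0$.

Fix a run. Its executed calls form a tree. For an execution of $\Call(j,a)$ with $j\geq1$ and choices $\bm T,\bm T'$, define its \emph{excess} by
\[
\delta=\sum_{\text{children }\Call(j-1,c)}\bm u^{(j-1)}\bm f_c
+\bigl(\varphi(\bm T,a)+\varphi(\bm T',a)\bigr)\mu_{j-1}-\bm u^{(j)}\bm f_a.
\]
By telescoping, the cost of the call equals $\bm u^{(j)}\bm f_a$ plus the sum of the excesses in its subtree. A call has at most $4dJ$ children, so always
\begin{equation}
\delta\geq-C\lambda\mu_{j-1}.
\label{E-crude}
\end{equation}

A call of level $j\geq1$ is \emph{wrong} if one of its own two choices differs from $\bm X_j$. It is \emph{disturbed} if some proper descendant that uses the same register is wrong.

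Consider an undisturbed call that starts with $\bm s$ in its register. Every descendant that uses this register adds and later subtracts the same vector. All tests within one scan therefore see the same content. Put $\bm\Delta=\bm\Delta(\bm T,a)$ and $\bm\Delta'=\bm\Delta(\bm T',a)$. By \eqref{E-range}, the numbers of children with each letter form the vector
\[
(\bm b_a-\bm s)+2(\bm b_a+\bm s+\bm\Delta)+(\bm b_a-\bm s-\bm\Delta+\bm\Delta')=\bm n(\bm T,a)+\bm n(\bm T',a),
\]
which does not depend on $\bm s$. Consequently,
\[
\delta=\bm u^{(j-1)}(\bm T+\bm T'-2\bm X_j)\bm f_a.
\]
By \eqref{E-gap}, the excess of an undisturbed call is at least $\mu_j/2$ if the call is wrong, and it is zero otherwise.

For each disturbed call, pick a wrong proper descendant of least level among those that use the same register. This descendant is undisturbed, and we charge it with the possible loss \eqref{E-crude}. A call of level $i$ is charged only by its ancestors of levels $j\geq i+3$, of which there is at most one on each level. By \eqref{E-gap}, its total charge is at most
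\[
\sum_{j\geq i+3}C\lambda\mu_{j-1}=O(\mu_i/\lambda),
\]
which is less than $\mu_i/4$ for large $t$.

It follows that the sum of the excesses in any subtree is nonnegative. The sum is zero if the subtree has no wrong call. Otherwise it is positive, since a wrong call of least level is undisturbed. This proves the first statement. It also shows that every complete call of level $j$ costs at least $-2\mu_j$.

Any path is a segment of a run. It splits into the maximal complete calls that it contains, together with tests and choices, whose costs are nonnegative. On each level, at most two calls are covered only in part by the path. Hence at most $8dJ$ of the maximal complete calls have any given level. The path therefore costs at least $-16dJ\sum_j\mu_j\geq-C\lambda\mu_0$.
\end{proof}

We shall join networks at their sources and sinks, and then \emph{contract} the result. Contraction keeps the nodes. It introduces one arc for each walk that consists of zero or more non-letter arcs followed by one letter arc, and labels it with the sum of the labels. Walks of the new digraph expand to walks of the old one, and old cycles give new cycles.

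By \eqref{E-range}, the first test of every scan succeeds. After a choice, and at the start of a network, the procedure thus reaches a letter without further branching. Therefore contraction does not increase the largest out-degree, and each new label has the form
\begin{equation}
\bm f_a+\varphi\bm e_m,\qquad\varphi\in[0,1)\cap\Omega^{-h}\Z.
\label{E-label}
\end{equation}

Let $G(p,h)$ be obtained from $\mathcal N_0(p,h)$ by identifying the source with the sink and contracting. Apply Lemma~\ref{L-network} with $\bar{\bm u}$ a positive multiple of $\bm e_m^T$, so that $\bar{\bm u}\bm f_0=0$. For each selection $X$, we obtain a vector $\bm u_X\in\mathcal K$ with last entry $1$ and the following property:
\begin{equation}
\parbox{0.82\textwidth}{Under the costs $\bm u_X\bm v$, the cycle of $G(p,h)$ given by the $X$-run costs zero, every other cycle has positive cost, and every walk costs at least $-C\lambda$.}
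\label{E-G}
\end{equation}
Indeed, a closed walk expands to a sequence of runs, and any walk expands to runs and at most two further paths.

\subsection{Completion to comparison matrices}

The matrices in \eqref{P} must compare every pair of alternatives under every criterion. The lower bound on the cost of walks allows us to supply the missing comparisons with only three values.

\begin{lemma}
\label{L-complete}
There is a constant $\eta>0$ with the following property. Let $\Sigma=-\Sigma$ be a set of reals containing $0$ and $1$, let $Q\geq3$ be an integer, and let $G$ be a digraph with at most $S$ nodes and at most $S$ arcs. Each arc $e$ carries a vector $\bm k_e\in\Z^m$ with entries in $[Q-1,Q+3]$ and a real number $w_e$. Its cost at $\bm y$ is $\bm k_e\cdot\bm y-w_e$. Suppose that:
\begin{enumerate}[(a)]
\item There is a function $\pi$ from the nodes to $[0,1]$ such that, for every arc $e$ from $i$ to $j$, the number $w_e+\pi_i-\pi_j$ is a sum of $|\bm k_e|_1$ elements of $\Sigma\cap[0,1]$.
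\item For each of $q\geq1$ different cycles of $G$, there is a point $\bm y$ with all $|y_l-2/3|\leq\eta$ at which this cycle costs zero, all other cycles have positive cost, every arc costs at most $\eta$, and every walk costs at least $-\eta$.
\end{enumerate}
Then, for every $n\geq m(Q+3)S$, there are skew-symmetric $n\times n$ matrices $(c^{(l)}_{ij})$ with entries in $\Sigma$ for which the frontier of \eqref{P} has at least $q$ facets.
\end{lemma}

\begin{proof}
Replace each arc $e$ by a path of $N=|\bm k_e|_1$ arcs with new inner nodes. We call the arcs of these paths \emph{marked}. Put $\bar w=w_e/N$. By (b), $|\bar w-2/3|\leq2\eta$.

Assign the $N$ summands from (a) to the arcs of the path. Extend $\pi$ along the path by adding $\bar w-c$ on an arc with summand $c$. By (a), this ends at the prescribed value.

The summands can be ordered so that $\pi$ stays in $[0,1]$. If the current value is at least $1-\bar w$, take a summand $c\geq\bar w$; otherwise take one with $c<\bar w$. Either step keeps $\pi$ in $[0,1]$. Once the required kind of summand is exhausted, the remaining steps move monotonically to the final value.

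Assign criteria along the path in $Q-1$ rounds $1,\ldots,m$, followed by at most $4m$ further arcs, so that the totals are given by $\bm k_e$. Add isolated nodes with $\pi=0$ until there are $n$ nodes.

For a marked arc from $i$ to $j$ with criterion $l$ and summand $c$, put $c^{(l)}_{ij}=c$ and $c^{(l)}_{ji}=-c$. No conflict arises, because different marked arcs join different pairs of nodes. Let every remaining entry $c^{(l)}_{ij}$ be the element of $\{-1,0,1\}$ nearest to $\pi_i-\pi_j$, with ties resolved to $0$. The resulting matrices are skew-symmetric.

Replacing the weights by $c^{(l)}_{ij}+\pi_j-\pi_i$ does not change the cost of any cycle. After this replacement, a marked arc has the weight $\bar w$ of its path, and every other arc has weight at most $1/2$.

Fix one of the points $\bm y$ from (b). An unmarked arc costs at least $1/6-\eta$. A marked arc costs $O(\eta)$ in absolute value, and so does the whole path that contains it. All rounds of one path have the same cost, so any number of them costs $O(\eta)$ in total. Hence every subpath costs $O(\eta)$. Together with (b), this shows that every walk of marked arcs costs at least $-C\eta$.

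A cycle that has an unmarked arc splits into pieces, each consisting of an unmarked arc and a possibly empty marked walk. For small $\eta$, every such piece has positive cost. The cycles that consist of marked arcs correspond to the cycles of $G$, have the same costs, and use every criterion. Lemma~\ref{L-cycles} now yields $q$ different facets.
\end{proof}

\subsection{From labels to criteria and weights}

It remains to convert the labels \eqref{E-label} into the data of Lemma~\ref{L-complete}. Let $Q$ be a positive multiple of $3$, let $\chi\in\{0,1\}$, and let $\Theta\geq0$ be a constant. Put $\varepsilon=3(1+\Theta)/(mQ)$. Define linear maps $\bm k(\bm v)$ and $w(\bm v)$ by
\begin{align*}
k_l(\bm v)&=Qv_0+v_l,\qquad l=1,\ldots,m-1,\\
k_m(\bm v)&=Qv_0-(v_1+\cdots+v_{m-1})+3\chi v_m,\\
w(\bm v)&=\frac{2+\varepsilon}{3}\sum_{l=1}^m k_l(\bm v)-\varepsilon v_m.
\end{align*}
For a vector with $v_0=1$, this gives
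\begin{equation}
w(\bm v)=\frac{2mQ}{3}+1+\Theta+
\begin{cases}
2v_m,&\chi=1,\\
-\varepsilon v_m,&\chi=0.
\end{cases}
\label{E-w}
\end{equation}
If $\bm v$ is a letter, or if $\chi=0$ and $\bm v$ has the form \eqref{E-label}, the entries of $\bm k(\bm v)$ are integers in $[Q-1,Q+3]$.

For $\bm u\in\mathcal K$, define $\bm z\in\R^m$ and the linear form $\nu$ by
\[
Q\sum_{l=1}^m z_l=u_0,\qquad z_l-z_m=u_l\quad(1\leq l<m),\qquad\nu(\bm u)=u_m-3\chi z_m.
\]
Then $|z_m|\leq u_m/4$, all $|z_l|\leq u_m/2$, and $u_m/4\leq\nu(\bm u)\leq2u_m$.

Suppose that $\nu(\bm u)=\varepsilon$, and let $\bm y(\bm u)$ be the point with entries $(2+\varepsilon)/3+z_l$. Comparing the coefficients of $v_0,\ldots,v_m$, we find
\begin{equation}
\bm k(\bm v)\cdot\bm y(\bm u)-w(\bm v)=\bm u\bm v,\qquad
u_m\ll1/Q,\qquad|y_l(\bm u)-2/3|\ll1/Q.
\label{E-transfer}
\end{equation}

\section{Pareto frontiers on geometric scales}
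\label{S-geom}

We can now prove the main result.

\begin{theorem}
\label{T-geom}
For every $m\geq2$, there are constants $C$ and $n_0$ such that the following holds. Let $L\geq1$ be an integer, and put
\[
\Phi=n^{m-1}\min\bigl\{n,\,L^{(m-1)/(m+1)}\bigr\}.
\]
\begin{enumerate}
\item For any $m$ comparison matrices of order $n$ with entries in $\mathcal G_L$, the polyhedron $\mathcal U$ has at most $C\Phi$ faces of all dimensions. In particular, $F_m(n,\mathcal G_L)\leq C\Phi$.
\item If $n\geq n_0$, then
\[
F_m(n,\mathcal G_L)\geq\Phi\,\exp\bigl(-C\sqrt{\ln n\,\ln\ln n}\,\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take logarithms to the base $\sigma$, so that the weights are integers in $[-L,L]$. Let $\mathcal C\subset\R^{m+1}$ be the cone generated by $(\bm0,1)$ and the vectors $(\bm k,-w)$ of all cycles. It is pointed, and the loops show that it has full dimension. By Lemma~\ref{L-cycles}, $\mathcal U$ is the section of $\mathcal C^{*}$ on which the last coordinate is $1$. Thus $\mathcal U$ has no more faces than $\mathcal C$.

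Divide the first $m$ coordinates by $2n$ and the last by $2nL$. The generators become vectors of length at most $1$ in a lattice of determinant $1/((2n)^{m+1}L)$. By Lemma~\ref{L-cone}, the number of faces is $O(n^{m-1}L^{(m-1)/(m+1)})$.

Next, the inner normal fan of $\mathcal U$ subdivides the nonnegative orthant. Its rays are spanned by integer vectors $\bm k$ with $|\bm k|_1\leq n$. Triangulate the fan without adding rays. The generators of each maximal cone span, with the origin, a simplex of volume at least $1/m!$. These simplices do not overlap and lie in a simplex of volume $n^m/m!$. Hence $\mathcal U$ has at most $2^mn^m$ nonempty faces. This proves the first statement.

For the second, we apply Lemma~\ref{L-complete} to $G(p,h)$. An arc with label $\bm v$ receives $\bm k(\bm v)$ and $w(\bm v)$, where $\Theta=0$ and $Q$ is a large constant multiple of $3\lambda$. We take $\pi=0$.

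If $h=0$, use $\chi=1$ and put $L'=1$. If $h\geq1$, use $\chi=0$ and put $L'=mQ\Omega^h$. In both cases, \eqref{E-label} and \eqref{E-w} show that $w(\bm v)$ is a multiple of $1/L'$ between $0$ and $|\bm k(\bm v)|_1$. Condition (a) therefore holds for $\Sigma=\{i/L':\ i\in\Z,\ |i|\leq L'\}$.

For a selection $X$, let $\bm u$ be the positive multiple of $\bm u_X$ with $\nu(\bm u)=\varepsilon$. By \eqref{E-G} and \eqref{E-transfer}, at the point $\bm y(\bm u)$ the $X$-cycle costs zero and all other cycles have positive cost. Every arc costs $O(1/Q)$, and every walk costs at least $-C\lambda/Q$. Thus (b) holds once $Q/\lambda$ is a large enough constant.

Multiplying the resulting matrices by $L'$ makes them integer. By \eqref{E-count}, we conclude that
\[
F_m(n,\mathcal G_L)\geq(Cp)^{-Cp}\lambda^{(m-1)p+h},
\]
provided that $n\geq(C\lambda)^{p+C}$ and that either $h=0$ or $L\geq C\lambda\Omega^h$.

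We now choose the parameters. Put
\begin{equation}
E=\sqrt{\ln n\,\ln\ln n},\qquad t=\lceil e^{E}\rceil,
\label{E-par}
\end{equation}
and let $p$ be the largest integer with $(C\lambda)^{p+C}\leq n$. For large $n$ we have $1\leq p\leq E/\ln\ln n$. Hence $t\geq Cp$, $(Cp)^{Cp}=e^{O(E)}$, and $\lambda^p\geq ne^{-O(E)}$.

Let $h\leq p$ be the largest admissible value. If $h=p$, then $\lambda^h\geq ne^{-O(E)}$. Otherwise $C\lambda\Omega^{h+1}>L$, and so
\[
\lambda^h=(\Omega^h)^{(m-1)/(m+1)}\geq L^{(m-1)/(m+1)}e^{-O(E)}.
\]
In either case, $F_m(n,\mathcal G_L)\geq\Phi e^{-O(E)}$.
\end{proof}

\begin{example}
Let $m=2$ and $n=3$, and let the two criteria order the alternatives in opposite ways on the scale $\{1/2,1,2\}$:
\[
\bm A_1=\begin{pmatrix}1&2&2\\1/2&1&2\\1/2&1/2&1\end{pmatrix},\qquad\bm A_2=\bm A_1^{T}.
\]
With logarithms to the base $2$, the polyhedron $\mathcal U$ is given by
\[
3y_1\geq1,\qquad3y_2\geq1,\qquad2y_1+y_2\geq3,\qquad y_1+y_2\geq2,\qquad y_1+2y_2\geq3.
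\]
The last three inequalities are the three monomials of the formula in \cite{Krivulin}, and the middle one is redundant. The frontier consists of two segments, which join $(1,1)$ to $(1/3,7/3)$ and to $(7/3,1/3)$.

For general $n$, Theorem~\ref{T-geom} shows that at most $O(nL^{1/3})$ of the $n(n-1)/2$ monomials are needed on the scale $\mathcal G_L$. A fixed positive proportion of them can be needed only if $L\gg n^3$.
\end{example}

The theorem also has a consequence outside decision analysis. If the arcs of a digraph are labelled by vectors, the convex hull of the mean labels of its cycles is its \emph{rotation polytope} \cite{Ziemian}. For periodic graphs it is called the velocity polytope \cite{Fritz}.

\begin{corollary}
Let $m\geq2$ be fixed. Consider digraphs with $n$ nodes and labels in $\{-1,0,1\}^m$, where loops and parallel arcs are allowed. The largest number of vertices of a rotation polytope of such a digraph is $O(n^{m-1})$ and is at least $n^{m-1-o(1)}$.
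\end{corollary}

\begin{proof}
The vertices correspond to the extreme rays of the cone generated by the pairs (length, label sum) of the cycles. These are integer vectors of norm $O(n)$. If they span a space of dimension $j\geq2$, its integer points form a lattice of determinant at least one. Lemma~\ref{L-cone} then gives $O(n^{j-2})$ rays, where $j\leq m+1$.

For the lower bound, take the matrices of Theorem~\ref{T-geom} with $L=1$. Label an arc by its weight and by the first $m-1$ entries of the indicator vector of its criterion. At a relative interior point of a facet of $\mathcal U$, all cycles of zero cost have proportional vectors $(\bm k,w)$. The mean cost at this point is therefore a nonnegative affine function on the rotation polytope that vanishes at exactly one point. This point is a vertex, and it determines the facet.
\end{proof}

\section{Application to Saaty's scale}
\label{S-saaty}

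On a scale of higher rank, sums of logarithms of judgments can be very small without being zero. We use such a sum as the unit of a much finer geometric scale, and insert one network into the arcs of another. In this section, constants may also depend on the rank.

\begin{theorem}
\label{T-rank}
Let $m\geq2$ be fixed, and let $\mathcal S$ be a scale of rank $r\geq3$. Then
\[
F_m(n,\mathcal S)\geq n^{m-1+\delta-o(1)},\qquad\delta=\frac{(r-2)(m-1)}{2(rm-m+1)}.
\]
For Saaty's scale, $\delta=(m-1)/(3m+1)$, which gives the lower bound $n^{8/7-o(1)}$ for two criteria.
\end{theorem}

\begin{proof}
Take logarithms to the base $\max\mathcal S$, and let $\Sigma=\log\mathcal S$. Then $\Sigma$ contains $0$ and $1$. It also contains numbers $\theta_1,\ldots,\theta_{r-1}\in(0,1)$ that, together with $1$, are linearly independent over the rationals. We use the maps $\bm k(\bm v)$ and $w(\bm v)$ with $\chi=1$ and $\Theta=\theta_1+\cdots+\theta_{r-1}$. As before, $Q$ is a large constant multiple of $3\lambda$.

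\emph{Parameters.} Define $t$ by \eqref{E-par}. Let $p_0$ be the largest integer with $(C\lambda)^{p_0+C}\leq n$, where $C$ is large. Any fixed constant raised to the power $p_0$ is $\lambda^{o(1)}$. Write $p_0=p+p'$, where $p'$ is the largest integer for which $M=\Omega^{p'}$ satisfies
\[
M^r\leq\lambda^{(r-2)p-3}.
\]
Since $\Omega=\lambda^{(m+1)/(m-1)}$, we have $p'=\delta p_0+O(1)$.

Put $R=\lfloor H^p/(2M)\rfloor$. For large $n$ we have $R\geq1$ and $R=\lambda^{p+o(1)}/M$. By Dirichlet's theorem and linear independence, there are integers $j_0,\ldots,j_{r-1}$, with $|j_s|\leq R$ for $s\geq1$, such that
\[
0<g=j_0+j_1\theta_1+\cdots+j_{r-1}\theta_{r-1}\leq R^{1-r}.
\]
Hence, for large $n$,
\begin{equation}
(C_0\lambda)^pMg\leq\lambda^{-(r-2)p+o(1)}M^r\leq\lambda^{-2}.
\label{E-small}
\end{equation}

\emph{The digraph.} By \eqref{E-label} and the equality $\bm f_m=\bm f_0+\bm e_m$, every arc of $G(p',p')$ has a label of the form
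\[
\bm v'=\bm f_a+(\omega/M)\bm e_m,\qquad a<m,\quad\omega\in\Z,\quad0\leq\omega<2M.
\]
Replace this arc by its own copy of $\mathcal N_a(p,0)$. All nonzero labels in the copy are letters. Give a letter arc with label $\bm v$ the data $\bm k(\bm v)$ and $w(\bm v)$.

Call a letter instruction \emph{compulsory} if all tests that enclose it have $i\leq H$. By \eqref{E-range}, every run executes all compulsory instructions, in the same order. Their number is at least $H^p\geq\omega R$. On the arcs of the first compulsory instruction of the copy, decrease $w$ by $\omega g$. This raises the cost of every run through the copy by $\omega g$.

Let $G$ be the contraction of the resulting digraph. It has at most $(C\lambda)^{p_0+C}$ nodes and arcs, with a constant independent of the one used to define $p_0$. When the latter is large enough, the size condition of Lemma~\ref{L-complete} holds.

\emph{Condition (a).} Consider a node of a copy whose position is preceded by exactly $i$ compulsory instructions. If $i=0$, put $\pi=0$. Otherwise let $\pi$ be the fractional part of
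\[
-\omega g+\sum_{s=1}^{r-1}\operatorname{sgn}(j_s)\min\{i,\omega|j_s|\}\,\theta_s.
\]
At the sink this number is the integer $-\omega j_0$, so the definitions agree where copies meet. The function $\pi$ is constant along non-letter arcs, so it is compatible with contraction.

By \eqref{E-w}, for every arc $e$ of $G$ we have
\[
w_e+\pi(\text{tail})-\pi(\text{head})=N_0+\sum_{s=1}^{r-1}N_s\theta_s,
\]
where $N_s\in\{0,1,2\}$ for $s\geq1$, and $N_0=2mQ/3+O(1)$ is an integer. Since $|\bm k_e|_1\geq mQ$, we can use $N_0$ ones and $N_s$ copies of each $\theta_s$, and complete the sum with zeros. Thus (a) holds.

\emph{Condition (b).} Let $X$ and $X'$ be selections for the parameters $(p,0)$ and $(p',p')$, respectively. For $\mu\geq0$, put
\[
\bar{\bm u}=Mg\,\bm u_{X'}+\mu\bm e_m^T\in\mathcal K,\qquad
\bm u=\bar{\bm u}(2^p\bm X_1\cdots\bm X_p)^{-1}.
\]
At $\mu=0$, Lemma~\ref{L-network} and \eqref{E-small} give $\nu(\bm u)\leq2\lambda^{-2}<\varepsilon$. Moreover, $\nu(\bm u)$ is an affine function of $\mu$ with positive slope, because $\nu$ is positive on $\mathcal K$. Choose $\mu$ so that $\nu(\bm u)=\varepsilon$, and consider the costs at $\bm y(\bm u)$.

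By \eqref{E-transfer} and Lemma~\ref{L-network}, a run through the copy that replaces an arc with label $\bm v'$ costs at least
\[
\bar{\bm u}\bm f_a+\omega g=Mg\,\bm u_{X'}\bm v',
\]
with equality exactly for the $X$-run. Here we used $a<m$. By \eqref{E-G}, the cycle that follows the $X'$-cycle and takes the $X$-run in each copy costs zero, and all other cycles of $G$ have positive cost.

A walk consists of complete runs along a walk of $G(p',p')$ and at most two further paths. It therefore costs at least $-C\lambda(Mg+u_m)\geq-C\lambda/Q$. A single arc costs $O(u_m+Mg)=O(1/Q)$. Hence (b) holds, with a different cycle for each pair $(X,X')$.

By Lemma~\ref{L-complete} and \eqref{E-count}, the number of facets is at least
\[
e^{-O(E)}\lambda^{(m-1)p+mp'}=e^{-O(E)}\lambda^{(m-1)p_0+p'}=n^{m-1+\delta-o(1)}.\qedhere
\]
\end{proof}

\section{Conclusions}

We have shown that the worst-case size of the Pareto frontier in log-Chebyshev rating depends on the arithmetic of the judgment scale. For a fixed number $m$ of criteria, the size on geometric scales is now known up to a factor $n^{o(1)}$, for every number of scale values. Each fixed geometric scale has exponent $m-1$. Saaty's scale, like every scale of rank at least three, has a strictly larger exponent. The lower bounds are asymptotic, and the instances behind them are much larger than those met in practice.

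Three questions remain open. The first is whether the factor $n^{o(1)}$ in Theorem~\ref{T-geom} can be removed. The second is whether scales of rank two also exceed the exponent $m-1$. The third is the exact exponent of Saaty's scale. The bound $2^mn^m$ in the proof of Theorem~\ref{T-geom} holds for any scale, so for two criteria this exponent lies between $8/7$ and $2$.

\begin{thebibliography}{99}

\bibitem{Andrews}
G.~E. Andrews.
A lower bound for the volume of strictly convex bodies with many boundary lattice points.
{\em Trans. Amer. Math. Soc.}, 106:270--279, 1963.

\bibitem{BL}
I.~B\'ar\'any and D.~G. Larman.
The convex hull of the integer points in a large ball.
{\em Math. Ann.}, 312:167--181, 1998.

\bibitem{BC}
M.~Ben-Or and R.~Cleve.
Computing algebraic formulas using a constant number of registers.
{\em SIAM J. Comput.}, 21(1):54--58, 1992.

\bibitem{Catalytic}
H.~Buhrman, R.~Cleve, M.~Kouck\'y, B.~Loff, and F.~Speelman.
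Computing with a full memory: catalytic space.
In {\em Proc. 46th ACM Symposium on Theory of Computing}, pages 857--866, 2014.

\bibitem{Carstensen}
P.~J. Carstensen.
{\em The Complexity of Some Problems in Parametric Linear and Combinatorial Programming}.
PhD thesis, University of Michigan, 1983.

\bibitem{Cassels}
J.~W.~S. Cassels.
{\em An Introduction to the Geometry of Numbers}.
Springer, Berlin, 1959.

\bibitem{Elsner}
L.~Elsner and P.~van den Driessche.
Max-algebra and pairwise comparison matrices.
{\em Linear Algebra Appl.}, 385:47--62, 2004.

\bibitem{Fritz}
T.~Fritz.
Velocity polytopes of periodic graphs and a no-go theorem for digital physics.
{\em Discrete Math.}, 313:1289--1301, 2013.

\bibitem{GR}
K.~Gajjar and J.~Radhakrishnan.
Parametric shortest paths in planar graphs.
arXiv:1811.05115, 2018.

\bibitem{Gursoy}
B.~B. Gursoy, O.~Mason, and S.~Sergeev.
The analytic hierarchy process, max algebra and multi-objective optimisation.
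{\em Linear Algebra Appl.}, 438(7):2911--2928, 2013.

\bibitem{Huang}
J.-J. Huang.
The density of rational points near hypersurfaces.
{\em Duke Math. J.}, 169(11):2045--2077, 2020.

\bibitem{KS}
S.~V. Konyagin and K.~A. Sevastyanov.
A bound, in terms of its volume, for the number of vertices of a convex polyhedron when the vertices have integer coordinates.
{\em Funct. Anal. Appl.}, 18(1):11--13, 1984.

\bibitem{Krivulin}
N.~Krivulin.
Using tropical optimization techniques in bi-criteria decision problems.
arXiv:1810.08662, 2018.

\bibitem{KrivulinConstrained}
N.~Krivulin.
Algebraic solution to constrained bi-criteria decision problem of rating alternatives through pairwise comparisons.
arXiv:1911.09700, 2019.

\bibitem{KrivulinMulti}
N.~Krivulin.
Application of tropical optimization for solving multicriteria problems of pairwise comparisons using log-Chebyshev approximation.
{\em Internat. J. Approx. Reason.}, 169:109168, 2024.

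\bibitem{Lootsma}
F.~A. Lootsma.
Scale sensitivity in the multiplicative AHP and SMART.
{\em J. Multi-Criteria Decis. Anal.}, 2(2):87--110, 1993.

\bibitem{MS}
K.~Mulmuley and P.~Shah.
A lower bound for the shortest path problem.
{\em J. Comput. System Sci.}, 63(2):253--267, 2001.

\bibitem{Petrov}
F.~V. Petrov.
Estimates for the number of rational points on convex curves and surfaces.
{\em J. Math. Sci. (N.~Y.)}, 147(6):7218--7226, 2007.

\bibitem{Saaty}
T.~L. Saaty.
A scaling method for priorities in hierarchical structures.
{\em J. Math. Psych.}, 15(3):234--281, 1977.

\bibitem{Ziemian}
K.~Ziemian.
Rotation sets for subshifts of finite type.
{\em Fund. Math.}, 146(2):189--201, 1995.

\end{thebibliography}

\end{document}
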